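# A short proof of the stability criterion for frames with erasures at unknown locations

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a finite frame for a finite-dimensional real or complex Hilbert space that still spans after any $m$ of its vectors are removed. Han, Lv and Sun proved, for almost robust frames, that minimal residual reconstruction from noisy coefficients with $m$ erasures at unknown locations is stable exactly when the frame is totally robust. We give a proof of a few lines, which does not need almost robustness. It rests on one identity: for a totally robust frame, the reconstruction error is a linear function of the noise and the residual. We also give a short proof of their result that a real $n\times N$ matrix with independent, continuously distributed entries is almost surely totally robust when $N-m\ge 2n$.

**Keywords** frames, erasures, stability, totally robust frames, unlabeled sensing

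**MSC(2010)** 42C15, 46C05

## 1 Introduction

The redundancy of a frame allows a signal to be recovered after some of its coefficients are lost (see [2, 6]). Han and Sun [9] studied the case in which the receiver gets the surviving coefficients in order but does not know which ones are missing. They characterized the frames that determine almost every signal from such data. Han, Lv and Sun [8] then characterized the frames for which the resulting algorithm is stable under noise. The purpose of this paper is to simplify the proof of that characterization.

Related results are known when the order of the coefficients is lost as well. Han, Lv and Sun [7] introduced a class of frames that ensures stable recovery in that setting. Unnikrishnan, Haghighatshoar and Vetterli [11] proved local stability for random frames. Peng and Tsakiris [10] treated finite families of linear maps and obtained an exact error formula, in general under a bound on the noise that depends on the signal. The estimate considered here is uniform over all signals and all noise levels.

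We begin with the definitions. Let $\{\varphi_i\}_{1\le i\le N}$ be a frame, that is, a spanning sequence, for an $n$-dimensional Hilbert space $\mathcal H$ over $\mathbb F=\mathbb R$ or $\mathbb C$. Fix the number $m$ of erasures and put $k=N-m$. A *pattern* is a tuple $I=(i_1,\dots,i_k)$ with $1\le i_1<\dots<i_k\le N$. The coefficients that survive under $I$ are
$$T_If=(\langle f,\varphi_{i_l}\rangle)_{1\le l\le k}\in\mathbb F^k .$$

**Definition 1.1** (See [8, 9]). The frame is *totally robust* with respect to $m$ erasures if, for all patterns $I,J$ and all $f,g\in\mathcal H$,
$$T_If=T_Jg\quad\Longrightarrow\quad f=g. \tag{1.1}$$
It is *almost robust* if (1.1) holds whenever $f$ lies outside a fixed finite union $\mathcal H_0$ of proper subspaces.

Either property makes every $T_I$ injective, as one sees by taking $J=I$ and $g=f+h$ with $h\in\ker T_I$. Injectivity is all that is needed to set up the algorithm. For each pattern $I$, fix linear maps $M_I$ and $L_I$ on $\mathbb F^k$ with
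$$\ker M_I=T_I\mathcal H,\qquad L_IT_I=\mathrm{Id}_{\mathcal H}. \tag{1.2}$$
Given data $y\in\mathbb F^k$, the receiver proceeds as follows:

(i) Select a pattern $J$ that minimizes the residual $\|M_Jy\|$, breaking ties by any fixed rule.

(ii) Return $Ry=L_Jy$.

This is the algorithm of [8]. There $L_J$ is written as $(T^*T)^{-1}T^*H_J$, where $T$ is the analysis operator of the whole frame and $H_JT_J=T$; such a map satisfies (1.2). The algorithm is *stable* if there is a constant $C$ such that
$$\|R(T_If+\varepsilon)-f\|\le C\|\varepsilon\| \tag{1.3}$$
for all patterns $I$, all $f\in\mathcal H$ and all $\varepsilon\in\mathbb F^k$.

The following is the main theorem of [8], stated there for almost robust frames.

**Theorem 1.2** (See [8, Theorem 1.4]). *Suppose that every $T_I$ is injective, and fix any maps satisfying* (1.2). *Then the algorithm is stable if and only if the frame is totally robust with respect to $m$ erasures. In that case one constant $C$ works for every way of breaking ties.*

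The proof in [8] is the only earlier proof of this statement known to us. For sufficiency, it extends an orthonormal basis of $T_I\mathcal H\cap T_J\mathcal H$ to bases of both ranges and shows that an associated matrix of inner products has full column rank. It then splits the signal along the intersection and chains several estimates. For necessity, it uses a perturbation and a limit. We replace the sufficiency argument by one inclusion of kernels and the necessity argument by setting $\varepsilon=0$. No bases, decomposition of the signal or frame bounds are used.

Two ingredients are borrowed. The comparison of the selected residual with the true one is inequality (2.5) of [8]. Factoring one linear map through another is standard linear algebra, a finite-dimensional form of Douglas's lemma [5]. Deducing error bounds from conditions on a kernel is also familiar from compressed sensing (see [1, 4]). The simplification comes from applying the factorization to the signal and the data jointly.

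The second theorem announced in the introduction of [8] also has a short proof.

**Theorem 1.3** (See [8, Theorem 1.5]). *Let the entries of a real $n\times N$ matrix be independent random variables with continuous distribution functions, and let $N-m\ge 2n$. Then, with probability one, its columns form a totally robust frame with respect to $m$ erasures.*

Section 2 contains the proof of Theorem 1.2, and Section 3 that of Theorem 1.3. Section 4 gives two small examples. No result from the cited papers is used in the proofs.

**Notation.** Vectors carry their Hilbert space norms and linear maps their operator norms. The Moore–Penrose inverse of $X$ is denoted by $X^\dagger$.

## 2 Stability of the minimal residual algorithm

The proof of Theorem 1.2 rests on the following identity.

**Lemma 2.1.** *Suppose that the frame is totally robust. For any patterns $I,J$ there are linear maps $A_{IJ}$ and $B_{IJ}$ such that*
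$$L_Jy-f=A_{IJ}(y-T_If)+B_{IJ}M_Jy\qquad\text{for all } f\in\mathcal H,\ y\in\mathbb F^k. \tag{2.1}$$

*Proof.* Consider the linear map $S(f,y)=(y-T_If,\ M_Jy)$. If $S(f,y)=0$, then $T_If=y=T_Jg$ for some $g$. Total robustness gives $g=f$, so $L_Jy-f=0$. Hence $S(f,y)\mapsto L_Jy-f$ is a well-defined linear map on the range of $S$. Extending it linearly to the whole target space of $S$ gives (2.1). □

*Proof of Theorem* 1.2. (i) *Sufficiency.* Let $y=T_If+\varepsilon$, and let $J$ be any minimizer of the residual. Since $M_IT_I=0$, we have $\|M_Jy\|\le\|M_Iy\|=\|M_I\varepsilon\|$. By (2.1),
$$\|L_Jy-f\|\le\big(\|A_{IJ}\|+\|B_{IJ}\|\,\|M_I\|\big)\|\varepsilon\|.$$
Take for $C$ the largest of these constants over the finitely many pairs $I,J$.

(ii) *Necessity.* If $T_If=T_Jg=y$, then (1.3) with $\varepsilon=0$ gives $f=Ry=g$. □

The proof is complete, and the remarks below are not needed for it.

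**Remark 2.2.** The constant can be computed, since one may take
$$B_{IJ}=(L_JT_I-\mathrm{Id})(M_JT_I)^\dagger,\qquad A_{IJ}=L_J-B_{IJ}M_J.$$
Indeed, total robustness shows that $L_JT_I-\mathrm{Id}$ vanishes on $\ker(M_JT_I)$, and $(M_JT_I)^\dagger M_JT_I$ is the orthogonal projection onto the orthogonal complement of this kernel. Thus $B_{IJ}M_JT_I=L_JT_I-\mathrm{Id}$, and (2.1) follows by expansion.

**Remark 2.3.** For almost robust frames, necessity does not depend on how ties are treated. Assume only that there is a $C$ such that, for each $f$, $I$ and $\varepsilon$, *some* minimizer gives an error at most $C\|\varepsilon\|$. This minimizer may even depend on the unknown $f$ and $I$.

Let $T_If=T_Jg$, and for $h\notin\mathcal H_0$ consider the data
$$y=T_Jh=T_If+T_J(h-g).$$
Every minimizer $K$ has residual zero, so $y\in T_K\mathcal H$, and almost robustness gives $L_Ky=h$. Hence $\|h-f\|\le C\|T_J(h-g)\|$. The complement of $\mathcal H_0$ is dense, so we may let $h\to g$ and obtain $f=g$.

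**Remark 2.4.** The proof of Theorem 1.2 uses only that the $T_I$ form a finite family of injective linear maps $\mathcal H\to\mathbb F^k$. The theorem therefore holds for every such family, with (1.1) as the definition of total robustness. This includes the unordered coefficients of [7, 11]. If $M_I$ is the orthogonal projection onto $(T_I\mathcal H)^\perp$ and $L_I=T_I^\dagger$, then $R$ is the least squares decoder considered in [10, 11].

## 3 Total robustness of random frames

We impose the equations $\langle f,\varphi_{i_l}\rangle=\langle g,\varphi_{j_l}\rangle$ one at a time. Because patterns are increasing, each equation involves a vector that is absent from the earlier ones. This observation also underlies the inductive construction in [8, Section 5] and the analysis of random linear codes for insertions and deletions in [3]. For unordered coefficients, where it is not available, see [7, 11].

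*Proof of Theorem* 1.3. Denote the columns by $\varphi_1,\dots,\varphi_N$. For fixed $u\in\mathbb R^n\setminus\{0\}$ and $c\in\mathbb R$,
$$\mathbb P(\langle u,\varphi_p\rangle=c)=0,\qquad 1\le p\le N. \tag{3.1}$$
To see this, condition on all entries of $\varphi_p$ except one whose coefficient in $u$ is nonzero. By (3.1) and independence, a column almost surely avoids the span of any $n-1$ or fewer other columns. So almost surely any $n$ columns are linearly independent, and every $T_I$ is injective.

There are finitely many pairs of patterns, so it suffices to prove (1.1) almost surely for one pair $I,J$. For $0\le l\le 2n$, define the subspace
$$V_l=\{(f,g)\in\mathbb R^n\times\mathbb R^n:\ \langle f,\varphi_{i_s}\rangle=\langle g,\varphi_{j_s}\rangle\ \text{ for }1\le s\le l\}.$$
Call $(f,g)$ *bad* if $f$, $g$ and $f-g$ are all nonzero. For $1\le l\le 2n$, let $E_l$ be the event that $V_{l-1}$ contains a bad pair and $V_l=V_{l-1}$. This event is measurable. Indeed, a subspace contains a bad pair exactly when it lies in none of $\{f=0\}$, $\{g=0\}$, $\{f=g\}$, so $E_l$ is described by ranks of matrices.

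We claim that $\mathbb P(E_l)=0$. Put $p=\max\{i_l,j_l\}$ and fix all columns other than $\varphi_p$. They determine $V_{l-1}$. If $V_{l-1}$ contains a bad pair, fix one, say $(f,g)$. For this pair the $l$-th equation has the form $\langle u,\varphi_p\rangle=c$, where $c$ is fixed and $u$ is $f$, $g$ or $f-g$ according as $i_l>j_l$, $i_l<j_l$ or $i_l=j_l$. By (3.1) the equation almost surely fails, and then $V_l\ne V_{l-1}$. Fubini's theorem proves the claim.

Now take an outcome for which $T_I$ and $T_J$ are injective and no $E_l$ occurs. Suppose that $T_If=T_Jg$ with $f\ne g$. By injectivity, neither $f$ nor $g$ is zero, so $(f,g)$ is a bad pair lying in every $V_l$. Consequently
$$\mathbb R^{2n}=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_{2n}.$$
This forces $V_{2n}=\{0\}$, contradicting $(f,g)\in V_{2n}$. □

## 4 Examples

In both examples $\mathcal H=\mathbb R^2$, $N=4$, $m=1$, $I=(1,2,3)$ and $J=(2,3,4)$. The frame vectors are $\varphi_i=(1,t_i)$ with distinct $t_i$, so any two of them form a basis.

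**Example 4.1.** Let $(t_i)=(1,2,3,4)$. Then $T_I(1,1)=(2,3,4)=T_J(0,1)$. The frame is not totally robust, and no choice of the maps in (1.2) gives a stable algorithm.

**Example 4.2.** Let $(t_i)=(1,2,3,6)$, which gives the totally robust frame of [8, Example 6.2]. Take
$$M_Iy=y_1-2y_2+y_3,\qquad M_Jy=3y_1-4y_2+y_3,\qquad L_Jy=(3y_1-2y_2,\ y_2-y_1).$$
For $y=T_If+\varepsilon$, identity (2.1) reads
$$L_Jy-f=\Big(\tfrac12(3\varepsilon_1-\varepsilon_3)+\tfrac12M_Jy,\ \ \varepsilon_2-\varepsilon_1\Big).$$
If $f=(1,\delta)$ and $\varepsilon=(0,0,2\delta)$ with $\delta\neq0$, then $M_Jy=0$ while $M_Iy=2\delta$. So the true pattern is rejected however small $\delta$ is, yet the error with the pattern $J$ is only $(-\delta,0)$. This is why the proof bounds the error for every pair of patterns and makes no attempt to identify the true one.
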